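# A KANTOROVICH-TYPE THEOREM FOR THE SECOND SOLUTION

Claude

*Autonomous unpublished manuscript*

*Abstract.* The convergence theorems of Huang, Gutiérrez and Argyros for Newton's method use $F''(x_0)$ to produce a ball in which $F(x)=0$ has exactly one solution. We show that the same information can force a second solution outside that ball. It is assumed that $F$ is a gradient on a real Hilbert space, that $F'(x_0)$ is positive definite and defines the norm, and that a Palais–Smale condition holds. When $F''$ is Lipschitz, the sign of one cubic polynomial gives an existence test and a sharp distance bound. When $F''$ is only center-Lipschitz, with constant $d$, and $x_0$ is itself a solution, every sufficiently large ball contains a second solution if $d/b^2<0.3287\ldots$, where $b=\|F'(x_0)^{-1}F''(x_0)\|$. This constant and the accompanying distance bound are the best that hold in all dimensions. For Lipschitz $F''$ the best constant is $3/8$.

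*Mathematics Subject Classification*: 65J15, 47J30, 58E05.

*Key words and phrases*: Newton's method, uniqueness ball, center-Lipschitz condition, potential operator, second solution.

**1. Introduction.** We ask how far the uniqueness ball supplied by a Kantorovich-type theorem is from the true one, for a given equation

$$F(x)=0. \tag{1}$$

Here $F$ is twice Fréchet differentiable on an open ball $D=U(x_0,R_0)$, and $\Gamma=F'(x_0)^{-1}$ exists. Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)\qquad(n\ge0) \tag{2}$$

was studied in [3] under the following hypothesis, which we quote in its first form.

CONDITION B (Argyros [3]). There are constants $a,c,d>0$ and $b\ge0$ such that

$$\|\Gamma F(x_0)\|\le a,\qquad \|\Gamma F''(x_0)\|\le b, \tag{3}$$

$$\|\Gamma[F''(x)-F''(x_0)]\|\le d\|x-x_0\|\qquad(x\in D), \tag{4}$$

$\|\Gamma F'(x)-I\|\le c\|x-x_0\|$ on $D$, and $2a\max\{c,b+2ad\}\le1$.

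The last inequality gives $p(2a)<0$, where

$$p(t)=a-t+\frac b2t^2+\frac d6t^3. \tag{5}$$

Thus $p$ has two nonnegative roots $r_1<r_2$. Gutiérrez [7], extending Huang [8], proved that if (3) and (4) hold and $p$ has such roots with $r_2<R_0$, then (2) converges to a solution $x^*\in\overline U(x_0,r_1)$, and $x^*$ is the only solution in $U(x_0,r_2)$.

Remark 3.2 of [3] compares hypotheses in order to obtain the largest region of uniqueness. Later work, such as [6] and [10], gives more general conditions and larger regions. These are lower bounds for the distance to another solution. Kantorovich's first-order hypotheses cannot give an upper bound, because affine operators satisfy them. Condition (4), however, keeps $F''$ close to $F''(x_0)$, and so it bounds the nonlinearity from below as well. Does it force a second solution? Some restrictions are needed.

Example 1.1. The cubic in [3, Example 1.1] has $d/b^2=1/2$ and only one real zero. The operator $F(\xi,\eta)=(\xi,\eta-\xi^2)$ satisfies (4) for every $d>0$ and has only one zero; it is not a gradient. The gradient of $\xi\eta+\xi^3$ also has only one zero; its derivative there is indefinite.

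We therefore work under the following hypothesis.

CONDITION C. The operator $F$ is the gradient of a functional $f$ on a ball $D$ of a real Hilbert space, and $F'(x_0)$ is positive definite and boundedly invertible. In the norm $\langle F'(x_0)h,h\rangle^{1/2}$, (3) holds with equalities, (4) holds with $d>0$, and $p$ has roots $0\le r_1<r_2$. Finally, every sequence in a closed ball contained in $D$ along which $F\to0$ has a convergent subsequence.

The last requirement is the Palais–Smale condition. It holds in finite dimensions, and whenever $F-F'(x_0)$ is compact. In the new inner product the gradient of $f$ is $\Gamma F$, which has the same zeros and Newton iterates as $F$. Hence we assume throughout that

$$x_0=0,\qquad f(0)=0,\qquad F'(0)=I. \tag{6}$$

We shall also consider Huang's stronger form of (4),

$$\|F''(x)-F''(y)\|\le d\|x-y\|\qquad(x,y\in D). \tag{7}$$

Theorem 2.2 locates a second solution in an explicit shell. Under (7) it shows that the intermediate value test for scalar equations is valid in every dimension (Theorem 2.3). Under (4) that test fails in general, and Theorems 2.4 and 3.3 give its optimal replacement when $a=0$. So (4) and (7), which yield the same theorem for the first solution, yield different ones for the second.

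Second solutions have been obtained for quadratic equations by Argyros [2], and for complex analytic systems close to a simple double zero by Dedieu and Shub [5]. Variational results include the mountain pass theorem [1], its localization in shells [9], and Tarantello's two-solution theorem [11]. Our hypotheses involve no nearby singular zero, no growth condition at infinity, and no condition to be checked on a sphere. We know of no earlier sharp criterion in terms of the data in (3) and (4).

Several tools are borrowed. The expression $f(x)-\frac13\langle F(x),x\rangle$ is standard since [1], and the connectedness argument is Ważewski's [13]. Section 3 uses the principle that slowly modulated solitons concentrate at critical points of their energy; see [12]. We prove the forms of these that we need. We use without proof Banach's theorem [4]: a bounded symmetric trilinear form $B$ on a real Hilbert space has norm $\sup_{\|u\|=1}B(u,u,u)$.

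**2. Existence analysis.** Condition C is assumed in this section. For a unit vector $u$ put $\alpha=\langle F(0),u\rangle$, $\beta=-\langle F''(0)(u,u),u\rangle$ and

$$g_u(t)=\alpha t+\frac{t^2}2-\frac\beta6t^3+\frac d{24}t^4. \tag{8}$$

Then $|\alpha|\le a$, and $\sup_u\beta=b$ by Banach's theorem. Define

$$\psi(t)=\frac{t^2}6-\frac{2a}3t-\frac{\kappa d}{72}t^4,\qquad \kappa=\frac{37}{27}. \tag{9}$$

If (7) holds, one may take $\kappa=1$ in Lemma 2.1 and Theorem 2.2.

LEMMA 2.1. *If $x=tu$, where $\|u\|=1$ and $0\le t<R_0$, then*

$$f(x)\le g_u(t), \tag{10}$$

$$-tp(t)\le\langle F(x),x\rangle\le3\,(f(x)-\psi(t)). \tag{11}$$

Proof. Let $\varphi(t)=f(tu)$ and $\theta=\varphi'''-\varphi'''(0)$. Then $|\theta(\xi)|\le d\,\xi$ by (4), and

$$\varphi(t)=\alpha t+\frac{t^2}2-\frac\beta6t^3+\frac12\int_0^t(t-\xi)^2\theta(\xi)\,\mathrm d\xi .$$

This gives (10). Differentiation gives $\varphi'(t)\ge-p(t)$, which is the first inequality in (11). Moreover,

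$$\varphi(t)-\frac t3\varphi'(t)=\frac{2\alpha}3t+\frac{t^2}6+\frac J6,\qquad J=\int_0^t(t-\xi)(t-3\xi)\theta(\xi)\,\mathrm d\xi .$$

Splitting the integral at $t/3$ we obtain

$$|J|\le\Big(\frac5{324}+\frac{32}{324}\Big)dt^4=\frac{37}{27}\cdot\frac{dt^4}{12}.$$

Under (7), $\theta$ is Lipschitz with constant $d$. Integration by parts then gives $J=-\int_0^t\xi(t-\xi)^2\theta'(\xi)\,\mathrm d\xi$, so that $|J|\le dt^4/12$. The second inequality in (11) follows in both cases. ■

THEOREM 2.2. *Let $r_2\le R<R_0$, and suppose that for some unit vector $u$,*

$$g_u(t)\le\psi(R)\qquad(r_2\le t\le R). \tag{12}$$

*Then* (1) *has a solution $x^{**}$ with $r_2\le\|x^{**}\|\le R$.*

Proof. Suppose not. By the Palais–Smale condition, $\|F\|$ has a positive lower bound on this shell. Since $F$ is Lipschitz on bounded subsets of $D$, there are $\rho\in(r_1,r_2)$ and $\eta>0$ such that $\|F\|\ge\eta$ on the closure of

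$$S=\{x:\rho<\|x\|<R\}.$$

We have $g_u'\ge-p>0$ on $(r_1,r_2)$. Hence (10) and (12) give $f(tu)\le\psi(R)$ for $\rho\le t\le R$.

Consider the flow $x'(\tau)=-F(x(\tau))$, and put $y(\tau)=\|x(\tau)\|$. Then $yy'=-\langle F(x),x\rangle$. In $S$ the functional $f$ is bounded and decreases at a rate of at least $\eta^2$. Thus the trajectory from $tu$, where $\rho<t<R$, first meets $\partial S$ at a finite positive time, and at that time $f<\psi(R)$. By (11), it has $y'<0$ if it meets the inner sphere, and $y'>0$ if it meets the outer one.

Both crossings are transversal. By continuous dependence on initial values, the corresponding sets $I_-$ and $I_+$ of parameters $t$ are open, and they partition $(\rho,R)$.

The trajectory from $\rho u$ has $y'(0)<0$, so $I_-$ contains all $t$ near $\rho$. Along the trajectory from $Ru$ we have

$$yy'\ge3\,(\psi(y)-f(x)),$$

whence $y'(0)\ge0$. If $y'(0)=0$, then $\psi(y(\tau))=\psi(R)+o(\tau)$, while $f(x(\tau))\le\psi(R)-\eta^2\tau+o(\tau)$. So $y'(\tau)>0$ for small $\tau>0$. In either case this trajectory leaves $\overline U(0,R)$ at once, and $I_+$ contains all $t$ near $R$. This contradicts the connectedness of $(\rho,R)$. ■

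Under (7), it is enough to evaluate $F''(0)$ along the first Newton step.

THEOREM 2.3. *Assume* (7). *Let $u=x_1/\|x_1\|$ if $a>0$, and let $u$ be any unit vector if $a=0$. Put*

$$q(t)=a-t+\frac\beta2t^2-\frac d6t^3. \tag{13}$$

*If $q(R)\ge0$ for some $R\in[r_2,R_0)$, then* (1) *has a solution with $r_2\le\|x^{**}\|\le R$.*

Proof. Since $q(r_2)<p(r_2)=0$, we may replace $R$ by the first root of $q$ beyond $r_2$. As $x_1=-F(0)$, we have $\alpha=-a$. Hence $g_u'=-q\ge0$ on $[r_2,R]$. With $\kappa=1$ we also have the identity $g_u(t)-tg_u'(t)/3=\psi(t)$. Therefore $g_u(t)\le g_u(R)=\psi(R)$ on $[r_2,R]$, which is (12). ■

Both bounds are attained on the real line. For $F=-p$ the point $r_2$ is a solution. For $F=-q$, with $\beta=b$, the nearest second solution is the least admissible $R$.

Now let $a=0$, so that $x^*=0$. For $d\le3b^2/8$ put

$$s=\frac4{b+\sqrt{b^2-8d/3}},\qquad m=\frac{s^2}6-\frac{ds^4}{72},\qquad T=\sqrt{\frac{162}{37d}}. \tag{14}$$

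Here $s$ is the smaller root of $1-bt/2+dt^2/6$. From now on $\kappa=37/27$. Then $\psi$ increases on $[0,T]$ to its maximum $\psi(T)=27/(74d)$. Set

$$\nu=\sqrt{\frac{10}{37}},\qquad \delta=\frac{3(1-\nu)}{2(2-\nu)^2}=0.32873\ldots \tag{15}$$

In terms of $z=ds^2\in(0,6]$ we have

$$\frac d{b^2}=\frac z{4(1+z/6)^2},\qquad dm=\frac{1-(1-z/6)^2}2 .$$

Both expressions increase with $z$, and at $z=6(1-\nu)$ they equal $\delta$ and $27/74$. Hence $m-\psi(T)$ has the sign of $d-\delta b^2$. If $d<\delta b^2$, the equation $\psi(t)=m$ has in $(0,T)$ the root

$$R^*=T\Big(1-\sqrt{1-74dm/27}\Big)^{1/2}.$$

We have $R^*>s$, because $\psi<m$ on $[0,s]$, and $s>r_2$, because $p(s)=ds^3/3>0$.

THEOREM 2.4. *Let $a=0$.*

(i) *If $d<\delta b^2$ and $R_0>R^*$, then* (1) *has a solution with $r_2\le\|x^{**}\|\le R^*$.*

(ii) *If* (7) *holds, $d<3b^2/8$ and $R_0>s$, then* (1) *has a solution with $r_2\le\|x^{**}\|\le s$.*

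Proof. (i) The polynomial $t^2/2-bt^3/6+dt^4/24$ increases on $[0,s]$, takes the value $m$ at $s$, and decreases on $[s,6/(ds)]$. Since $T<\sqrt{6/d}\le6/(ds)$, it is at most $m$ on $[0,T]$. If $R^*<R<\min\{T,R_0\}$, then $\psi(R)>m$. So (12) holds when $\beta$ is close enough to $b$. Apply Theorem 2.2, let $R\downarrow R^*$, and use the Palais–Smale condition.

(ii) If $R$ is slightly larger than $s$ and $\beta$ is close enough to $b$, then $q(R)>0$. Apply Theorem 2.3 and let $R\downarrow s$. ■

**3. Sharpness analysis.** The scalar function $t-bt^2/2+dt^3/6$ shows that neither $3/8$ nor $s$ can be improved in Theorem 2.4(ii). On the real line, (ii) holds under (4) alone, by the intermediate value theorem. We now show that (i) is nevertheless optimal.

We shall build a functional with a long ridge. Its height decreases slowly until the ridge has left the prescribed ball, so that no saddle point lies inside. The first lemma provides the radial profiles.

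LEMMA 3.1. *Let $b=1$ and $d\le1/3$. Suppose that either $d<\delta$ and $s<L<R^*$, or $d>\delta$ and $L>T$. Then there are $\rho>s/3$ and $P,W\in C^3[0,\infty)$, vanishing at $0$ together with their first two derivatives, such that*

$$\begin{aligned}&0\le P'''(t)\le d\,t, &&P'''(t)=d\,t\ \text{ for }t\le3\rho,\\ &0\le W'''(t)\le2d\,t, &&W'''(t)=2d\,t\ \text{ near }0,\quad W'''(t)=0\ \text{ for }t\ge\rho,\end{aligned} \tag{16}$$

*and such that the functions*

$$G(t,\lambda)=\frac{t^2}2+P(t)-W(\lambda t),\qquad \Phi=G-\frac t3G_t,\qquad \Lambda=\frac{2G_t}{t^2} \tag{17}$$

*satisfy*

$$\Phi_t>0\ \text{ on }(0,L]\times[0,1],\qquad \Phi(L,1)<m,\qquad \Lambda(L,1)>1/\sqrt2. \tag{18}$$

Proof. Since $d\le1/3$, we have $s\le3<T$ and $m\le s^2/2-s^3/6+s^4/72\le9/8$. In the first case put $R=L$. In the second, take $R<T$ close to $T$. In both cases $s<R<T$ and $\psi(R)<m$. Let $\rho=R/3$.

We first allow jumps in the third derivatives. Put $W'''(t)=2d\,t$ for $t<\rho$ and $W'''(t)=0$ afterwards. Put $P'''(t)=d\,t$, except that in the second case

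$$P'''(t)=\frac{G_{tt}(R,1)}R=\frac{1+7dR^2/18}R\qquad(t>R).$$

This constant is less than $dR$, since $dR^2$ is close to $162/37>18/11$.

The function $Z(t)=W(t)-tW'(t)/3$ satisfies

$$Z'(t)=-\frac{dt^3}9\quad(t\le\rho),\qquad Z'(t)=\frac{d\rho^2(3t-4\rho)}9\quad(t\ge\rho),\qquad Z(R)=\frac{5dR^4}{972}.$$

The positive part $(Z')_+$ is convex and nondecreasing, so

$$\Phi_t(t,\lambda)=\Phi_t(t,0)-\lambda Z'(\lambda t)\ge\Phi_t(t,0)-Z'(t)_+ .$$

For $0<t\le R$ we have $Z'(t)_+\le tZ'(R)/R=5dR^2t/243$. Therefore

$$\Phi_t(t,\lambda)\ge\frac t3\Big(1-\frac{dR^2}6-\frac{5dR^2}{81}\Big)=\frac t3\Big(1-\frac{R^2}{T^2}\Big)>0 .$$

Direct substitution gives $\Phi(R,1)=\psi(R)$ and, with $z=dR^2$,

$$\Lambda(R,1)=\frac2R\Big(1+\frac{13z}{162}\Big),\qquad \Lambda(R,1)^2\,\psi(R)=\frac23\Big(1+\frac{13z}{162}\Big)^2\Big(1-\frac{37z}{324}\Big).$$

The last expression is log-concave on $0\le z\le162/37$ and exceeds $3/5$ at both ends. As $\psi(R)<9/8$, we get $\Lambda(R,1)^2>8/15$. This proves (18) in the first case.

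In the second case $3\Phi_{tt}=G_{tt}-tG_{ttt}$ vanishes for $\lambda=1$ and $t>R$. Thus

$$\Phi_t(t,\lambda)\ge\Phi_t(t,1)=\frac R3\Big(1-\frac{R^2}{T^2}\Big)>0\qquad(t\ge R).$$

Since $\Lambda_t=-6\Phi_t/t^3$, letting $R\uparrow T$ gives $\Phi(L,1)\to\psi(T)<m$ and $\Lambda(L,1)-\Lambda(R,1)\to0$. Hence (18) holds for $R$ close to $T$.

Finally, remove the jumps by changing $W'''$ on $[\rho-\eta,\rho]$ and $P'''$ on $[R,R+\eta]$, keeping (16). On $[0,L]$ the functions and their first two derivatives change by $O(\eta)$, and near $0$ they do not change. So (18) persists for small $\eta$. ■

By (18), $\Lambda$ is strictly decreasing in $t$. As $W'$ is nonnegative and nondecreasing, $\Lambda(t,\lambda)\ge\Lambda(t,1)\ge\Lambda(L,1)$ on $(0,L]\times[0,1]$.

LEMMA 3.2. *In the setting of Lemma* 3.1 *there are compactly supported functions $\lambda:\mathbb R\to[0,1]$ and $V:\mathbb R\to[0,\infty)$ with the following properties. The function $\lambda$ is smooth, $V$ is Lipschitz and is $C^1$ where it is positive,*

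$$1<\max V<\sqrt2\,\Lambda(L,1), \tag{19}$$

*and for $0<t\le L$ and $\sigma\in\mathbb R$,*

$$V(\sigma)=\Lambda(t,\lambda(\sigma))\quad\Longrightarrow\quad \frac{t^3}6V'(\sigma)+t\lambda'(\sigma)W'(\lambda(\sigma)t)\ne0. \tag{20}$$

Proof. Take $\ell$ with $\max\{\Phi(L,1),m/2\}<\ell<m$, and $\sigma_0>0$ with $\ell+\sigma_0^2<m$. Choose $\lambda$ with $\lambda(0)=1$ and $\lambda(\sigma_0)=0$. Define

$$Q(t,\sigma)=\frac6{t^3}\big(G(t,\lambda(\sigma))-\ell-\sigma^2\big),\qquad V(\sigma)=\max\Big\{0,\ \max_{0<t\le L}Q(t,\sigma)\Big\}.$$

There is $t_0>0$, independent of these choices, such that $Q<0$ for $t\le t_0$. Also $Q<0$ for large $|\sigma|$. So $V$ is Lipschitz with compact support.

The derivative of $G(t,0)-t^3/6$ is $t^2(\Lambda(t,0)-1)/2$, and $\Lambda(s,0)=1$. Hence this function attains its maximum on $[0,L]$ at $s$, where it equals $m$. Since $W\ge0$, it follows that

$$1<Q(s,\sigma_0)\le\max V\le1+6(m-\ell)/t_0^3 .$$

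This gives (19) if $\ell$ is close to $m$.

With $\Phi$ and $\Lambda$ evaluated at $(t,\lambda(\sigma))$, we have

$$Q_t=\frac{18}{t^4}(\ell+\sigma^2-\Phi),\qquad Q=\Lambda-\frac6{t^3}(\ell+\sigma^2-\Phi).$$

By (18), $Q(\cdot,\sigma)$ has a unique maximizer $t(\sigma)$, which therefore depends continuously on $\sigma$. Consequently $V$ is $C^1$ where it is positive, with $V'(\sigma)=Q_\sigma(t(\sigma),\sigma)$.

If $\Phi(L,\lambda(\sigma))<\ell+\sigma^2$, then $t(\sigma)=L$ and $V(\sigma)<\Lambda(L,\lambda(\sigma))$. The hypothesis of (20) then fails for every $t$. This covers $\sigma=0$.

Otherwise $\Phi=\ell+\sigma^2$ at $t(\sigma)$, and $V(\sigma)=\Lambda(t(\sigma),\lambda(\sigma))$. The hypothesis of (20) forces $t=t(\sigma)$. By the formula for $V'$, the expression in (20) equals $-2\sigma\ne0$. ■

THEOREM 3.3. *Let $b,d,R_0$ be positive numbers. Suppose that either $d<\delta b^2$ and $R_0<R^*$, or $d>\delta b^2$. Then on some finite-dimensional Euclidean space there is an operator $F$ which satisfies Condition C with $a=0$ and these $b,d$, and whose only zero in $U(0,R_0)$ is $0$.*

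Proof. Replacing $f(x)$ by $k^2f(x/k)$ changes $(b,d,R_0)$ into $(b/k,d/k^2,kR_0)$. So we may assume that $b=1$. Since (4) remains true when $d$ is increased, we may also assume that $d\le1/3$. Choose $L\ge R_0$ as in Lemma 3.1, and take the functions of the two lemmas.

*Step 1: the functional.* We start in $H=H^1(\mathbb R)$, with $\|x\|^2=\int(x'^2+x^2)\,\mathrm d\tau$. The function $w(\tau)=\frac32\cosh^{-2}(\tau/2)$ solves $-w''+w=w^2$. Put $\mu=\|w\|$, so that $\int w^3=\mu^2$. For $\varepsilon>0$ define

$$N(x)^2=\int\lambda(\varepsilon\tau)^2(x'^2+x^2)\,\mathrm d\tau=\langle Mx,x\rangle,\qquad 0\le M\le I,$$

$$f(x)=\frac{\|x\|^2}2+P(\|x\|)-W(N(x))-\frac\mu6\int V(\varepsilon\tau)x^3\,\mathrm d\tau . \tag{21}$$

Near $0$ the functions $P$ and $W$ are multiples of $t^4$. Thus $f$ is $C^3$, its gradient satisfies $F(0)=0$ and $F'(0)=I$, and $f'''(0)h^3=-\mu\int V(\varepsilon\tau)h^3\,\mathrm d\tau$.

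Let $V$ attain its maximum at $\sigma_1$, and let $h_\varepsilon=w(\cdot-\sigma_1/\varepsilon)/\mu$. This is a unit vector, and $-f'''(0)h_\varepsilon^3\to\max V$ as $\varepsilon\to0$. So $-f'''(0)h_\varepsilon^3>1$ for small $\varepsilon$.

*Step 2: verification of* (4). Let $\|h\|=1$, $n=N(x)>0$ and $\xi=\langle Mx,h\rangle/n$. The third derivative of $W(N(x))$ in the direction $h$ is

$$\xi\Big[W'''(n)\,\xi^2+\frac{3(N(h)^2-\xi^2)}{n^2}\int_0^ntW'''(t)\,\mathrm dt\Big].$$

It is zero if $n=0$. The same formula holds for $P(\|x\|)$, with $M=I$. By (16) it follows that

$$(f'''(x)-f'''(0))h^3=d\,\langle\gamma_1x-\gamma_2Mx,h\rangle,$$

where $0\le\gamma_1\le1$, $0\le\gamma_2\le2$ and $\gamma_2N(x)\le2\rho$, and where $\gamma_1=1$ if $\|x\|\le3\rho$.

We always have $\|x-\gamma_2Mx\|\le\|x\|$. If $\gamma_1<1$, then also $\|\gamma_2Mx\|\le\gamma_2N(x)\le2\rho<\|x\|$. The vector $\gamma_1x-\gamma_2Mx$ is a convex combination of $x-\gamma_2Mx$ and $-\gamma_2Mx$, so its norm is at most $\|x\|$. Banach's theorem now gives (4).

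*Step 3: the equation.* Let $0<r=\|x\|\le L$, $n=N(x)$ and $\omega=W'(n)/n$, with $\omega=0$ if $n=0$. Then

$$\langle F(x),h\rangle=\int A\,(x'h'+xh)\,\mathrm d\tau-\frac\mu2\int V(\varepsilon\tau)x^2h\,\mathrm d\tau,$$

where

$$A(\tau)=1+\frac{P'(r)}r-\omega\lambda(\varepsilon\tau)^2 .$$

Since $W'(t)/t$ is nondecreasing, $A\ge r\Lambda(r,1)/2$. The right side is positive and tends to $1$ as $r\to0$. Hence $A$ lies between two positive constants, and $A'=O(\varepsilon)$, uniformly in $x$. In particular, $\langle F(x),x\rangle=0$ implies $\|x\|\ge c_0$ for a constant $c_0>0$ independent of $\varepsilon$.

If $F(x)=0$, then $x\in H^2\cap C^2$ and

$$-(Ax')'+Ax=\frac\mu2V(\varepsilon\tau)x^2. \tag{22}$$

Testing with the negative part of $x$ gives $x\ge0$. Uniqueness for the initial value problem then gives $x>0$. At a local maximum, (22) yields $V(\varepsilon\tau)x(\tau)\ge2A(\tau)/\mu$. Both factors on the left are bounded above, so both are bounded away from zero there. Multiplying (22) by $x'$ and integrating gives

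$$\omega\int(\lambda\lambda')(\varepsilon\tau)(x'^2+x^2)\,\mathrm d\tau+\frac\mu6\int V'(\varepsilon\tau)x^3\,\mathrm d\tau=0. \tag{23}$$

*Step 4: for small $\varepsilon$ there is no zero with $0<\|x\|\le L$.* Suppose that such zeros $x_\varepsilon$ exist along a sequence $\varepsilon\to0$. We pass to subsequences freely, and now write $r>0$, $n$ and $\omega$ for the limits of the quantities in Step 3.

Let $\tau_\varepsilon$ be a local maximum point of $x_\varepsilon$. By Step 3 we may assume that $\varepsilon\tau_\varepsilon\to\sigma$, with $V(\sigma)>0$. By (22) the translates $y_\varepsilon=x_\varepsilon(\tau_\varepsilon+\cdot)$ are bounded in $H^2$. So they converge weakly in $H$, and locally in $C^1$, to a function $y$ with $y(0)>0$, $y'(0)=0$ and

$$\bar A(-y''+y)=\frac\mu2V(\sigma)y^2,\qquad \bar A=1+\frac{P'(r)}r-\omega\lambda(\sigma)^2 .$$

As $y\in H$, the first integral of this equation is zero. This determines $y(0)$, and hence $y=2\bar Aw/(\mu V(\sigma))$. By (19),

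$$\|y\|=\frac{2\bar A}{V(\sigma)}\ge\frac{r\Lambda(L,1)}{\max V}>\frac r{\sqrt2}. \tag{24}$$

If two sequences of local maximum points moved infinitely far apart, their limit profiles $y,\tilde y$ would satisfy $r^2\ge\|y\|^2+\|\tilde y\|^2>r^2$. Therefore all local maximum points of the $y_\varepsilon$ lie in a fixed interval. Outside it the $y_\varepsilon$ decrease toward infinity in both directions. It follows that $y_\varepsilon\to y$ uniformly on $\mathbb R$, and thus also in $L^3$.

Let $A_\varepsilon$ be the translated coefficients. They are bounded and converge pointwise to $\bar A$. Testing (22) with $x_\varepsilon$ gives

$$\int A_\varepsilon(y_\varepsilon'^2+y_\varepsilon^2)\to\frac\mu2V(\sigma)\int y^3=\bar A\|y\|^2 .$$

Together with weak convergence this implies $\int A_\varepsilon[(y_\varepsilon'-y')^2+(y_\varepsilon-y)^2]\to0$. Hence $y_\varepsilon\to y$ in $H$.

Consequently $\|y\|=r$, $y=rw/\mu$, $n=\lambda(\sigma)r$ and $\bar A=G_t(r,\lambda(\sigma))/r$. The equality in (24) becomes $V(\sigma)=\Lambda(r,\lambda(\sigma))$. The limit of (23) is

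$$r\lambda'(\sigma)W'(\lambda(\sigma)r)+\frac{r^3}6V'(\sigma)=0 .$$

These two equations contradict (20).

*Step 5: reduction to finite dimensions.* Fix a small $\varepsilon$. Let $H_j$ be increasing finite-dimensional subspaces which contain $h_\varepsilon$ and have dense union, and let $\Pi_j$ be the orthogonal projections onto them. Suppose that every $f|_{H_j}$ has a critical point $v_j$ with $0<\|v_j\|\le L$. Then $\|v_j\|\ge c_0$.

Along a subsequence, $v_j$ converges weakly to some $v$, and the coefficients $A$ belonging to $v_j$ converge uniformly. In the identity $\langle F(v_j),v_j-\Pi_jv\rangle=0$, the term containing $V$ tends to zero, because $V$ has compact support. Since $\Pi_jv\to v$ and $A$ has a positive lower bound, we obtain $\|v_j-\Pi_jv\|\to0$. Thus $F(v)=0$ and $c_0\le\|v\|\le L$, contrary to Step 4.

So some $f|_{H_j}$ has no nonzero critical point in $\overline U(0,L)$. It satisfies (4), and its third derivative at $0$ has norm $k>1$. The gradient of $k^2f(x/k)$ on $H_j$ has all the required properties. ■

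**4. Applications and concluding remarks**

REMARK 4.1. Assume Condition C, with $d\le b^2/20$ and $R_0>5/b$. Then the distance from $x_0$ to the nearest solution other than $x^*$ lies between $r_2>0.97/b$ and $5/b$. So for each such operator, $r_2$ is the true uniqueness radius up to a factor smaller than $5.2$.

To see this, let $b=1$, so that $a<1/2$ and $r_2<2$. The root $r_2$ exceeds the positive root $2/(1+\sqrt{1+2d})>0.97$ of $p'$. Next, $\psi(5)>1.9$. The polynomial $t/2+t^2/2-t^3/6+t^4/480$ increases on $[0,5/2]$ and is concave on $[5/2,5]$. At $5/2$ its value is below $1.853$ and its slope is $1/192$. It is therefore below $1.87$ on $[0,5]$, and (12) holds with $R=5$ when $\beta$ is close to $1$.

REMARK 4.2. Consider the problem

$$-x''=1+10x^2+\phi(x),\qquad x(0)=x(1)=0,$$

where $\phi\in C^3[-2,2]$, $\phi(0)=\phi'(0)=\phi''(0)=0$ and $|\phi'''|\le6$. We work in $H_0^1(0,1)$, with $\|x\|=\|x'\|_{L^2}$, $x_0=0$ and $R_0=4$. The operator $F-I$ is compact, and the first Newton step has direction $u=\sqrt3\,\tau(1-\tau)$. The inequalities $\|x\|_\infty\le\|x\|/2$ and $\|x\|_{L^2}\le\|x\|/\pi$ give (7), with

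$$a=\frac1{\sqrt{12}},\qquad \beta=\frac{3\sqrt3}7,\qquad b\le\frac{10}{\pi^2},\qquad d=\frac3{2\pi^2}.$$

We find $p(1.4)<-0.04$ and $q(3.2)>0.05$. For every such $\phi$, Newton's method therefore converges to the only solution with $\|x\|\le1.4$, and Theorem 2.3 gives another with $1.4<\|x\|\le3.2$.

REMARK 4.3. The absence of nearby solutions gives a convergence ball for (2) without any knowledge of $b$. Assume Condition C, (7) and $a=0$. Let $0<t\le\min\{R_0,\sqrt{6/d}\}$, and suppose that $0$ is the only solution in $U(0,t)$. By Theorem 2.3 and $q\le p$, we have $q<0$ on $(0,t)$ for every $u$. Hence

$$b\le\frac2t+\frac{d\,t}3\le\frac4t .$$

The Newton iterate of $x$ is $F'(x)^{-1}\int_0^1\xi F''(\xi x)(x,x)\,\mathrm d\xi$. If $r=\|x\|\le t/7$, its norm is at most

$$\frac{br/2+dr^2/3}{1-br-dr^2/2}\,r\le\frac89\,r .$$

Thus Newton's method converges from every point of $\overline U(0,t/7)$.

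REMARK 4.4. Without the Palais–Smale condition, the proof of Theorem 2.2 still shows that $\inf\|F\|=0$ on the shell, but a solution need not exist. Take $f(x)=\|x\|^2/2-\int(2+\tanh\tau)x^3\,\mathrm d\tau$ on $H^1(\mathbb R)$, whose gradient is quadratic. As in Step 3, a critical point is nonnegative and satisfies $\int x^3\cosh^{-2}\tau\,\mathrm d\tau=0$. So it is zero.

We have not treated the borderline case $d=\delta b^2$, and we do not claim that Theorem 2.2 is optimal under (4) when $a>0$.
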